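# The Price of Individual Guarantees in Fully Decentralized Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that learn the same environment can save exploration by relying on one another, but this exposes them to teammates who stop following the protocol. We determine the cost of protection in the model of Lidard, Madhushani and Leonard, where $M$ agents pass raw samples over $\gamma$ hops of a network $G$. Suppose that every agent must keep its regret below $B$, however the others act. For every connected network and sufficiently many episodes $K$, we prove that the optimal group regret is
$$\tilde\Theta\Big(\sqrt{H^3SAMK}+\alpha(G_\gamma)\,\frac{H^3SAK}{B}\Big),$$
where $\alpha(G_\gamma)$ is the independence number of the power graph. At the single-agent minimax value of $B$, the known network factor $\sqrt{\bar\chi(G_\gamma)M}$ therefore improves to the sum $\sqrt M+\alpha(G_\gamma)$, and no further. With a common initial state, the domination number replaces $\alpha$. We also determine the optimum when each agent's guarantee scales with the number of states it can reach. In that case the known factor is optimal on line graphs.

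## I. Introduction and Related Work

In cooperative multi-agent reinforcement learning (MARL), performance is usually measured by *group regret*, the total reward lost to learning when everyone follows the algorithm. Consider a Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$, played for $K$ episodes. A single agent has minimax regret $\tilde\Theta(\sqrt{H^3SAK})$ [2], [3]. With a central server, $M$ agents attain group regret $\tilde O(\sqrt{H^3SAMK})$ [4].

Lidard, Madhushani and Leonard [1] remove the server. Their agents forward samples for $\gamma$ hops and run optimistic $Q$-learning on everything they receive. The leading term in their analysis is $\tilde O(\sqrt{\bar\chi(G_\gamma)MH^5SAK})$, where $\bar\chi$ is the clique covering number. They ask for a multi-agent lower bound, a matching upper bound, and a way to choose $\gamma$.

The answers depend on how far agents may rely on each other. An agent's actions can convey what the rest of the network has learned, and trusting agents can use this to remove the graph from the leading term. Such hearsay differs from a sample in one respect: a sample is valid evidence whichever policy produced it. So $\gamma$ is the radius within which an agent can check what it is told. This leads to our question: how small can group regret be if each agent must also do well when the others do not follow the algorithm?

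The closest earlier work concerns bandits. Kolla et al. [5] study policies that remain consistent whatever the neighbors do. They prove asymptotic, instance-dependent lower bounds for a subclass of these policies. They also propose a dominating-set policy, whose followers give up this protection. Cesa-Bianchi et al. [6] obtain the network factor $\sqrt{\alpha(G_\gamma)M}$ for adversarial bandits. Madhushani et al. [7] give minimax lower bounds on group regret under message passing, and Vial et al. [8] study malicious neighbors in a gossip model. For a single agent, Lattimore [9] shows that small regret against one arm forces inversely proportional regret against another. Our lower bound builds on his change of measure. To our knowledge, the minimax trade-off between group regret and individual guarantees on a network has not been determined before, even for bandits.

We make three contributions. (1) We prove a lower bound for all algorithms with given individual guarantees, which may differ between agents and depend on the number of reachable states. (2) We give an algorithm that matches it up to logarithmic factors for large $K$, using only the messages of [1]. (3) We identify the message life needed for centralized performance. If each agent keeps the single-agent minimax guarantee, $\gamma\approx\sqrt M$ always suffices and is necessary on a line.

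## II. Mathematical Preliminaries

There are $M\ge2$ agents on a connected graph $G$ of diameter $d$, and $1\le\gamma\le d$. The graph $G_\gamma$ joins agents at distance at most $\gamma$, and $\mathcal N(m)$ consists of $m$ and its neighbors in $G_\gamma$. We write $\alpha$, $\psi$ and $\bar\chi$ for the independence, domination and clique covering numbers of $G_\gamma$. A set of agents is *$q$-colorable* if it is a union of $q$ independent sets of $G_\gamma$.

The agents act simultaneously in independent copies of one MDP. Its transitions and its deterministic rewards in $[0,1]$ are unknown. For a triple $z=(h,x,a)$ of step, state and action, $P_z$ is the next-state law and $r_z$ is the reward. An *instance* consists of the MDP and an arbitrary array of initial states $x_{m,1}^k$. Agents know $G,\gamma,S,A,H,K$ and may randomize.

As in [1], each step generates a sample $\langle h,k,m,x,a,x',r\rangle$. It travels one edge per step and is dropped after $\gamma$ edges. There are no other messages. If $\rho_m^k$ is the total reward of agent $m$ in episode $k$, its regret is
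$$R_m=\mathbb E\sum_{k=1}^K\big(V_1^*(x_{m,1}^k)-\rho_m^k\big).$$
A run is *conforming* if all agents follow the algorithm. The group regret $R_G$ is $\sum_mR_m$ in a conforming run.

**Assumption 1** (Problem size). $S\ge4$, $A\ge2$ and $H\ge3\log_2S$.

As in [3], the last condition leaves room for a hard instance.

**Definition 1** (Individual guarantees). Let $B_m:\{4,\dots,S\}\to(0,\infty)$ be nondecreasing for each $m$. An algorithm is *$B$-safe* if the following holds for all $m$ and $s$. On every instance in which at most $s$ states are reachable from the initial states of $m$, we have $R_m\le B_m(s)$, however the other agents choose their actions. They may collude, know the instance and observe the whole past. Samples are still genuine and are still forwarded.

Let $R^*(B)$ be the infimum, over $B$-safe algorithms, of the worst-case group regret.

**Definition 2** (Verification cost).
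$$\Phi(B)=\max_{4\le s\le S}\ \max_{U}\ \frac{|U|\,H^3sAK}{\max_{m\in U}B_m(s)},$$
where $U$ ranges over nonempty $\lfloor S/s\rfloor$-colorable sets.

If $B_m(s)$ is a constant $B$, then $\Phi(B)=\alpha H^3SAK/B$. Indeed $|U|s\le\alpha S$, with equality attainable at $s=S$.

Throughout, $c$ and $C$ denote positive absolute constants, and
$$L=\lceil10\ln(MSAHK)\rceil,\qquad\beta=dH^3S^3A^2.$$

## III. MARL with Individual Guarantees

### A. Algorithm

The network maintains a policy computed from everyone's data. An agent follows this policy only while it has enough nearby evidence to monitor the results. Otherwise it explores.

Agents round rewards down to multiples of $1/(MK)$. This changes $R_m$ and $R_G$ by at most $H$, which the bounds below absorb, so we assume that rewards have this form.

**Planning.** A *table* records, for each $z$, the reward and the next-state counts in a collection of samples. Let $n(z)$ be the number of samples and $\hat P_z$ the empirical law. Let $\sigma_z$ and $\hat\sigma_z$ denote standard deviation under $P_z$ and $\hat P_z$.

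We compute upper and lower values in the manner of [2], [10], [11]. Put $\overline V_{H+1}=\underline V_{H+1}=0$ and $g_h=\overline V_h-\underline V_h$. If $n(z)=0$, put $\overline Q(z)=H$ and $\underline Q(z)=0$. Otherwise, with $\lambda=L/n(z)$, put
$$\begin{aligned}
b_z&=2\sqrt\lambda\,\hat\sigma_z(\overline V_{h+1})+\tfrac2H\hat P_zg_{h+1}+14H^2S\lambda,\\
\overline Q(z)&=\min\{H,\ r_z+\hat P_z\overline V_{h+1}+b_z\},\\
\underline Q(z)&=\max\{0,\ r_z+\hat P_z\underline V_{h+1}-b_z\}.
\end{aligned}$$
The table's policy $\pi$ is greedy for $\overline Q$, with fixed tie-breaking. The values $\overline V_h(x)$ and $\underline V_h(x)$ are those of $\overline Q$ and $\underline Q$ at $(h,x,\pi_h(x))$.

**Signalling.** Agents communicate through their actions, an idea familiar from multiplayer bandits [12]. A *window* consists of $S+1$ episodes. A *round* consists of $d$ windows, or $w=d(S+1)$ episodes.

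An agent *beeps* in a window if it opens two episodes from the same initial state with different actions. Its neighbors in $G$ see this by the end of the window. Some initial state repeats in every window, so an agent can always beep: it plays action 1 at first occurrences and action 2 at repeats. An agent whose first action is a fixed function of the initial state never beeps.

A *census* lasts $2SAHL$ rounds. The agents merge the tables of their own pre-census samples up a fixed breadth-first spanning tree of $G$, and then send the result back down. A sender transmits one bit per episode by opening with action 1 or 2. A table takes at most $SAH(S+1)L$ bits, so there is time for the $2d$ successive transmissions. The result becomes the *global table*. An invalid result is ignored.

Put
$$J=8SAHL,\qquad\tau=(2SAHL+2)w,\qquad\text{so that}\quad H^2SAL^2\tau\le8L^3\beta.\tag{1}$$

**Algorithm 1** (agent $m$). Maintain the global table, with counts $N(z)$ and policy $\pi^\circ$, an account $Z_m$, and an alarm. Initially these are empty, zero and off. In each round outside a census:

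1. Form the *local table* from all samples of $\mathcal N(m)$ through the round before last. These samples have all arrived. Compute its policy $\pi_m$ and its step-one values $\overline V_m$ and $g_m$.
2. Let $s_m$ be the largest power of two not exceeding $\max\{4,\text{number of distinct states visited by }m\text{ so far}\}$.
3. Beep in each window that begins with the alarm on. Turn the alarm on when a neighbor in $G$ beeps.
4. In every other episode, with initial state $x$, *follow* $\pi^\circ$ if
$$g_m(x)\le\frac{B_m(s_m)}{4K}\qquad\text{and}\qquad Z_m\le\frac{B_m(s_m)}2.\tag{2}$$
Otherwise *explore* by playing $\pi_m$.
5. At the end of the round, add $\overline V_m(x_{m,1}^k)-\rho_m^k$ to $Z_m$ for each of its following episodes $k$.
6. If the alarm is on, turn it off and hold a census. Otherwise turn it on with probability $1-\exp\big(-\sum\frac1{N(z)+1}\big)$, where the sum is over the agent's visits in this round.

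After $J$ censuses the alarm stays off permanently.

The rule in step 4 is fixed within each round, so no agent beeps by accident. In a conforming run, an alarm set in step 6 reaches everyone during the next round, and all agents start the census together. In any run, an agent spends at most $J\tau$ episodes signalling, at a cost of at most $HJ\tau\le CL^3\beta$.

### B. Convergence proof

**Definition 3** (Accurate table). A table is *accurate* if, for every $z$ with $n(z)\ge1$ and every state $y$,
$$|(\hat P_z-P_z)V^*_{h+1}|\le\sqrt{2\lambda}\,\sigma_z(V^*_{h+1})+H\lambda,\qquad|\hat P_z(y)-P_z(y)|\le\sqrt{2\lambda P_z(y)}+\lambda.$$

Lemmas 1 and 2 adapt the single-agent analysis of [10], [11] to delayed data. Lemma 3 shows that the global table stays nearly current. Lemma 4 brings in the graph.

**Lemma 1** (Width of the value interval). *For an accurate table, $\underline V\le V^\pi\le V^*\le\overline V$. For every $t\ge HSL$ and every initial state $x$,*
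$$g_1(x)\le C\big(H\sqrt{Lu}+Htu\big),\qquad u=\mathbb E^\pi_x\sum_{h=1}^H\frac1{n(z_h)+t}.$$

*Proof.* Fix $z$ with $n(z)\ge1$, and drop the subscripts $z$ and $h+1$. For $0\le f\le F$ and $0<\theta\le1$, accuracy and the AM–GM inequality give
$$|(\hat P-P)f|\le\theta Pf+2FS\lambda/\theta.\tag{3}$$
Taking $\theta=1/2$, each of $Pf$ and $\hat Pf$ is at most twice the other plus $8FS\lambda$. Apply this to squared deviations from the mean. For $0\le V\le H$, each of $\sigma(V)$ and $\hat\sigma(V)$ is then at most $\sqrt2$ times the other plus $H\sqrt{8S\lambda}$.

Assume the claimed ordering at step $h+1$. Both $\hat\sigma(V^*)$ and $\hat\sigma(V^\pi)$ are within $\sqrt{H\hat Pg}$ of $\hat\sigma(\overline V)$. Also $2\sqrt{\lambda H\hat Pg}\le\hat Pg/H+H^2\lambda$. Therefore
$$|(\hat P-P)V^*|\le2\sqrt\lambda\,\hat\sigma(\overline V)+\hat Pg/H+6H^2S\lambda.$$
Since $0\le V^*-V^\pi\le g$, inequality (3) with $\theta=1/(2H)$ gives
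$$|(\hat P-P)(V^*-V^\pi)|\le\hat Pg/H+8H^2S\lambda.$$
So $b_z$ bounds both $|(\hat P-P)V^*|$ and $|(\hat P-P)V^\pi|$. It follows that $\overline Q\ge Q^*$ and $\underline Q\le Q^\pi$, which also hold when $n(z)=0$. This proves the ordering by backward induction.

For $z=(h,x,\pi_h(x))$, the same comparisons and then (3) with $\theta=1/H$ give
$$\begin{aligned}
g_h(x)\le\hat Pg+2b_z&\le(1+6/H)\hat Pg+6\sqrt\lambda\,\sigma(V^\pi)+42H^2S\lambda\\
&\le e^{7/H}Pg+6\sqrt\lambda\,\sigma(V^\pi)+56H^2S\lambda.
\end{aligned}$$
If $n(z)\ge t$, then $\lambda\le2L/(n(z)+t)$. If $n(z)<t$, then $g_h(x)\le H\le2Ht/(n(z)+t)$. In both cases
$$g_h(x)\le e^{7/H}Pg+9\sigma(V^\pi)\sqrt{\frac L{n(z)+t}}+\frac{112Ht}{n(z)+t}.$$
Unroll this recursion and apply Cauchy–Schwarz. The law of total variance gives $\mathbb E^\pi_x\sum_h\sigma_{z_h}^2(V^\pi_{h+1})\le H^2$, which completes the proof. ∎

**Lemma 2** (Accumulated width). *Let $\mathcal E$ be a random set of pairs $(m,k)$ in which agent $m$ plays the policy of a table with counts $n_{m,k}$. Suppose that membership and the table are determined when episode $k$ begins. Fix $t\ge\tau$. Let $\mathcal G$ be the sum over $\mathcal E$ of the corresponding widths $g_1(x_{m,1}^k)$, and let*
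$$W=L+\sum_{(m,k)\in\mathcal E}\sum_{h=1}^H\frac1{n_{m,k}(z_{m,h}^k)+t}.$$
*Outside an event of probability $e^{-L}$, if the tables are accurate then*
$$\mathcal G\le C\big(H\sqrt{L|\mathcal E|W}+HtW\big).\tag{4}$$
*The same holds simultaneously with $\mathcal E$ cut off after any episode. If every width in the sum is at least $\varepsilon$, then also*
$$\mathcal G\le C\big(H^2L/\varepsilon+Ht\big)W.\tag{5}$$

*Proof.* Let $Y_{m,k}\in[0,1]$ be the inner sum and $u_{m,k}$ its conditional mean. Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional mean of $e^{-Y_{m,k}}$ is at most $e^{-u_{m,k}/2}$. Within an episode these variables are conditionally independent. Hence $\exp\sum(u_{m,k}/2-Y_{m,k})$ is a supermartingale.

By Ville's inequality, $\sum u_{m,k}\le2W$ at every cutoff, with probability at least $1-e^{-L}$. Lemma 1 and Cauchy–Schwarz give (4). Substituting $|\mathcal E|\le\mathcal G/\varepsilon$ and solving for $\mathcal G$ gives (5). ∎

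**Lemma 3** (Freshness of the global table). *In a conforming run, the following holds with probability at least $1-(J+1)e^{-L}$. For every episode $k$ outside a census, every $z$ and every nonempty set $U$ of agents, the number of visits to $z$ by $U$ through episode $k$ is at most $(L+1)(N(z)+|U|\tau)$.*

*Proof.* An *epoch* is a maximal run of rounds outside a census. The *weight* of a round is $\sum1/(N(z)+1)$ over all agents' visits. If no alarm is on, a round of weight $\omega$ sets no alarm with probability $e^{-\omega}$. We can therefore realize the run with independent standard exponential variables $E_1,\dots,E_J$, so that the first alarm of epoch $j$ is set when its cumulative weight reaches $E_j$.

With the stated probability, all $E_j\le L$, and more than $J/4$ of them are at least $\ln2$. The second claim follows from Hoeffding's inequality.

The potential $\sum_z\ln(1+N(z))$ never exceeds $SAHL$. Census $j$ raises it by at least $\ln(1+E_j)$, which exceeds $1/2$ when $E_j\ge\ln2$. So fewer than $J$ censuses are completed, and the cap is never reached.

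Now count the visits to $z$ by $U$. At most $N(z)$ precede the latest census. At most $L(N(z)+1)$ lie in completed rounds of the current epoch that ended with no alarm on. The rest lie in the latest census or in at most two further rounds, and number at most $|U|\tau$. Adding these bounds proves the claim. ∎

The first half of the next proof resembles the layering argument for feedback graphs [13].

**Lemma 4** (Coloring bound). *Let $s\le S$, and let $\nu$ be the largest size of an $\lfloor S/s\rfloor$-colorable subset of a set $U$. Take any collection of visits by agents of $U$ in which each agent appears at no more than $2s$ distinct states. Order it by time, breaking ties by agent. For a visit of $m$ to $z$, let $p$ count the visits in the collection to $z$ by $\mathcal N(m)$, up to and including this one. Then*
$$\sum1/p\le4\nu sAHL.$$

*Proof.* Let $I_x$ be a largest independent set among the agents that appear at state $x$. Fix $z=(h,x,a)$. Give each visit of an agent $m$ to $z$ the least positive integer not already given to a visit of $\mathcal N(m)$ to $z$. This label is at most $p\le MK$. Visits with equal labels belong to distinct, nonadjacent agents. So the visits to $z$ contribute at most $|I_x|\sum_{i\le MK}1/i\le|I_x|L$, and the total is at most $AHL\sum_x|I_x|$.

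Draw $q=\lfloor S/s\rfloor\ge S/(2s)$ states independently and uniformly. The union of their sets $I_x$ has size at most $\nu$. An agent lying in $j\le2s$ of the sets $I_x$ belongs to this union with probability
$$1-(1-j/S)^q\ge1-e^{-j/(2s)}\ge j/(4s).$$
Summing over agents gives $\sum_x|I_x|\le4\nu s$. ∎

**Theorem 1** (Upper bound). *There is an absolute constant $C_0$ such that, if $B_m(s)\ge C_0L^3(\sqrt{H^3sAK}+\beta)$ for all $m$ and $s$, then Algorithm 1 is $B$-safe and*
$$R_G\le CL^4\big(\sqrt{H^3SAMK}+\Phi(B)+M\beta\big).$$

*Proof.* **Good event.** Fix $z=(h,x,a)$ and one of the sets $\mathcal N(m)$, $\{m\}$ or $[M]$. List that set's visits to $z$ by episode and then by agent. Each visit is decided before the step-$h$ transitions of its episode are drawn. The next states therefore form an initial segment of an i.i.d. sequence, however the agents behave.

Bernstein's inequality and a union bound over sets, triples, states and sample sizes show that all tables formed from such initial segments are accurate. This covers every local table and, in a conforming run, every global table.

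By the maximal Azuma inequality, all partial sums over the following episodes of an agent satisfy
$$\Big|\sum\big(V_1^{\pi^\circ}(x_{m,1}^k)-\rho_m^k\big)\Big|\le H\sqrt{2KL}.\tag{6}$$
We also use Lemma 3 and at most $2M+1+L^2$ instances of Lemma 2. With $X=MSAHK$, the total failure probability is at most $30X^2e^{-L}\le1/X$. Failure thus adds at most 1 to the regret. On the good event, the policy played in a following or exploring episode is suboptimal by at most its width.

**A common estimate.** Suppose that the pairs of $\mathcal E$ belong to a set $U$ of agents who have visited at most $s$ states. Suppose also that $(L+1)(n_{m,k}(z)+|U|\tau)$ always bounds the number of visits to $z$ by $U$ through episode $k$. With $t=|U|\tau$, harmonic sums give $W\le CL^2sAH$. By (1) and (4),
$$\mathcal G\le CL^3\big(\sqrt{H^3sA|U|K}+|U|\beta\big).\tag{7}$$
This applies to the exploring episodes of one agent in any run, because its local table omits at most $2w\le\tau$ of its own episodes. By Lemma 3, it also applies to the following episodes of $U=\{m\}$ or $U=[M]$ in a conforming run.

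**Safety.** Suppose that agent $m$ can reach at most $s$ states, so $s_m\le s$. The account changes only in rounds that begin with $Z_m\le B_m(s)/2$. Hence $Z_m\le B_m(s)/2+wH$ at the end of the run. Since $\overline V_m\ge V_1^*$, inequality (6) bounds the total suboptimality of the following episodes by
$$B_m(s)/2+wH+H\sqrt{2KL}.$$
Adding (7) for exploration, and the cost of signalling, gives
$$R_m\le B_m(s)/2+CL^3(\sqrt{H^3sAK}+\beta)\le B_m(s).$$

**The account test never fails in a conforming run.** At the start of a round, $Z_m$ is the sum over earlier following episodes of
$$(\overline V_m-V_1^*)+(V_1^*-V_1^{\pi^\circ})+(V_1^{\pi^\circ}-\rho_m^k).$$
By (2) and the monotonicity of $s_m$ and $B_m$, the first terms total at most $B_m(s_m)/4$. The agent has visited fewer than $2s_m$ states. So (6) and (7) bound the remaining terms by $CL^3(\sqrt{H^3s_mAK}+\beta)$, which is at most $B_m(s_m)/4$ for large $C_0$.

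**Group regret.** Following and signalling cost at most $CL^3(\sqrt{H^3SAMK}+M\beta)$. Every exploring episode has width greater than $B_m(s_m)/(4K)$. Classify these episodes by the value $s$ of $s_m$ and by the power of two $D$ with $D\le B_m(s)<2D$. Widths are at most $H$, so $1\le D\le4HK$, and there are at most $L^2$ classes.

Fix a class. Let $U=\{m:D\le B_m(s)<2D\}$, let $\nu$ be as in Lemma 4, and take $t=M\tau/\nu\ge\tau$. For an agent $m\in U$, let $v_i(z)$ count the visits to $z$ by $\mathcal N(m)$ through round $i$. Call round $i$ *exceptional* for $m$ if it is the last round with $s_m=s$, or if $v_i(z)+1>2(v_{i-2}(z)+1)$ for some $z$.

The second condition holds at most $L$ times for each $z$ and each parity of $i$. Each agent thus has at most $\tau$ episodes in exceptional rounds. Together these contribute at most $M\tau H/t=\nu H$ to $W$.

In the remaining episodes of the class, each agent appears at fewer than $2s$ states. Each such visit has $p\le v_i(z)\le2(n_{m,k}(z)+t)$. Lemma 4 now gives $W\le10\nu sAHL$. By (5) with $\varepsilon=D/(4K)$, the class costs at most
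$$C\Big(L^2\,\frac{\nu H^3sAK}D+MH^2sAL\tau\Big)\le CL^2\big(\Phi(B)+M\beta\big).$$
Summing over the classes completes the proof. ∎

### C. Lower bound

We use disjoint copies of the tree construction of [3]. Fix $s\in\{4,\dots,S\}$. Let $\ell$ be the largest power of two with $2\ell+2\le s$, and let $H'=\lfloor H/3\rfloor$. Then $\ell\ge s/8$ and $H'\ge H/4$.

A *block* consists of a waiting state and a complete binary tree with $\ell$ leaves. At the waiting state, action 1 stays and all other actions move to the root. At step $H'$, action 1 also moves to the root. Inside the tree, action 1 moves left and all others move right. From a leaf, the agent moves to one of two absorbing states, *good* and *bad*, which all blocks share. The only reward is 1 in the good state during each of the last $H'$ steps. Assumption 1 ensures that absorption occurs by then.

An *arm* is a choice of leaf, arrival step and action at the leaf. Each episode in a block pulls exactly one of
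$$\kappa=\ell AH'\ge\max\{4,\ sAH/32\}$$
arms. An arm that leads to the good state with probability $\mu$ has value $H'\mu$.

There is room for $\lfloor S/s\rfloor$ blocks, and unused states are unreachable. An agent *assigned* to a block starts every episode at its waiting state, so it can reach at most $s$ states. An *idle* agent always starts in the bad state.

For $0<D\le HK/128$, put $\Delta=4D/(H'K)\le1/8$. In the *base MDP*, one arm of each block has $\mu=1/2+\Delta$ and the others have $\mu=1/2$.

**Lemma 5** (Each neighborhood must explore). *Fix any assignment and any $B$-safe algorithm. Suppose that $m$ is assigned to a block and $B_m(s)\le D$. In a conforming run on the base MDP, the agents of $\mathcal N(m)$ assigned to that block have total regret at least $2^{-19}H^3sAK/D$.*

*Proof.* Let $T_{v,i}$ count the pulls of arm $i$ by agent $v$, and let $\mathbb P$ be the law of the conforming base run. At least $\kappa-2\ge\kappa/2$ suboptimal arms of the block satisfy $\mathbb ET_{m,i}\le K/2$. Fix such an arm $i$. The *alternative MDP* raises its probability to $1/2+2\Delta$.

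In the alternative MDP, let the other agents behave as follows. They maintain virtual copies of all agents outside $\mathcal N(m)$. These copies run the algorithm in the base MDP. They receive the samples that the protocol would deliver from one another and from the real agents of $\mathcal N(m)$. Each agent of $\mathcal N(m)\setminus\{m\}$ takes the action that the algorithm prescribes when the outside agents' samples are replaced by the virtual ones.

No sample from outside $\mathcal N(m)$ ever reaches $m$, so this strategy forges no message. The real agents of $\mathcal N(m)$ and the virtual agents together execute the algorithm exactly, with the former in the alternative MDP and the latter in the base MDP. Let $\mathbb P'$ be the law of this execution. It differs from $\mathbb P$ only in the outcomes of pulls of arm $i$ by $\mathcal N(m)$. The chain rule gives
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=-\tfrac12\ln(1-16\Delta^2)\sum_{v\in\mathcal N(m)}\mathbb ET_{v,i}\le16\Delta^2\sum_{v\in\mathcal N(m)}\mathbb ET_{v,i}.$$

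Safety requires $H'\Delta(K-\mathbb E'T_{m,i})\le D$, that is, $\mathbb E'T_{m,i}\ge3K/4$. So the two laws are at total variation distance at least $1/4$. By Pinsker's inequality their divergence is at least $1/8$, and hence
$$\sum_{v\in\mathcal N(m)}\mathbb ET_{v,i}\ge\frac1{128\Delta^2}.$$
Each of these pulls costs $H'\Delta$ in the base MDP. Summing over $i$, the regret is at least
$$\frac{H'\kappa}{256\Delta}=\frac{H'^2\kappa K}{1024D}\ge2^{-19}\,\frac{H^3sAK}D.\qquad∎$$

**Theorem 2** (Lower bound). *If $K\ge MSAH$, every $B$-safe algorithm has an instance on which*
$$R_G\ge c\big(\sqrt{H^3SAMK}+\Phi(B)\big).$$

*Proof.* It suffices to prove each term separately. The first is the usual centralized bound. Assign everyone to one block with $s=S$, and put $\delta=\frac18\sqrt{\kappa/(MK)}\le\frac18$. Under $\mathbb P_0$ all arms have probability $1/2$. Under $\mathbb P_i$, arm $i$ has probability $1/2+\delta$ instead. Let $T_i$ count all pulls of arm $i$. The inequalities of Pinsker and Jensen give
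$$\frac1\kappa\sum_i\frac{\mathbb E_iT_i}{MK}\le\frac1\kappa+\frac1\kappa\sum_i\sqrt{2\delta^2\,\mathbb E_0T_i}\le\frac14+\frac{\sqrt2}8<\frac12.$$
So for some $i$ the group regret is at least $H'\delta MK/2\ge c\sqrt{H^3SAMK}$.

Now let $s$ and $U$ attain $\Phi(B)$, and let $D=\max_{m\in U}B_m(s)$. If $D>HK/128$, then $\Phi(B)\le128MH^2SA\le128\sqrt{H^3SAMK}$, and we are done.

Otherwise, partition $U$ into at most $\lfloor S/s\rfloor$ independent sets. Assign each set to its own block of the base MDP, and leave all other agents idle. Each $m\in U$ is then the only agent of $\mathcal N(m)$ in its block. Summing Lemma 5 over $U$ gives $R_G\ge2^{-19}\Phi(B)$. ∎

We can now state the main result.

**Theorem 3** (Optimal group regret with individual guarantees). *Suppose that $K\ge Md^2H^3S^6A^3$ and $B_m(s)\ge2C_0L^3\sqrt{H^3sAK}$ for all $m$ and $s$, with $C_0$ a sufficiently large absolute constant.*

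*(a) For every connected $G$ and every $1\le\gamma\le d$,*
$$c\le\frac{R^*(B)}{\sqrt{H^3SAMK}+\Phi(B)}\le CL^4.$$

*(b) Restrict both safety and regret to instances in which all agents start all episodes in the same state, and let $B_m(s)$ be a constant $B$. Then*
$$\frac c{1+\ln M}\le\frac{R^*(B)}{\sqrt{H^3SAMK}+\psi H^3SAK/B}\le CL^4.$$

*Proof.* The condition on $K$ gives $\sqrt M\beta\le\sqrt{H^3AK}$. Part (a) therefore follows from Theorems 1 and 2.

For the lower bound in (b), the centralized construction already uses a common initial state. As before, it also covers the case $B>HK/128$. Otherwise, assign everyone to one block with $s=S$ and $D=B$. The proof of Lemma 5 does not change the initial states, so the lemma applies. It says that the weights
$$y_v=\frac{2^{19}B\,R_v}{H^3SAK}$$
satisfy $\sum_{v\in\mathcal N(m)}y_v\ge1$ for every $m$. By Lovász's bound on fractional covers [14], any nonnegative weights with this property have sum at least $\psi/(1+\ln M)$. This proves the lower bound.

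For the upper bound, take a minimum dominating set of *leaders*, as in [5]. Give each agent a leader in $\mathcal N(m)$, with each leader leading itself. Make three changes to Algorithm 1:

- Compute $\pi_m$ from the agent's own samples only.
- Compute $\overline V_m$ and $g_m$ from its leader's samples only.
- Let non-leaders omit the first test in (2).

The safety proof is unchanged. It used only $\overline V_m\ge V_1^*$, inequality (6), and (7) for the agent's own exploration.

Consider a conforming run. An agent and its leader have the same width $g_m(x)$, because they share the initial state. Whenever this width exceeds $B/(4K)$, the leader explores or signals. By (7) for the leader, the sum of $\overline V_m-V_1^*$ over the agent's following episodes is at most
$$B/4+CL^3(\sqrt{H^3SAK}+\beta).$$
As in Theorem 1, the account test then never fails. So only leaders explore, and only at widths above $B/(4K)$. For each leader, apply (5) with $t=\tau$ and $W\le2SAHL$. Its exploration costs at most $CL^2(H^3SAK/B+\beta)$. Summing over the $\psi$ leaders, and adding the costs of following and signalling, proves (b). ∎

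**Remark 1** (On the range of guarantees). Apply the first argument of Theorem 2 with one agent in a block of size $s$ and all others idle. It shows that no algorithm is $B$-safe if $B_m(s)<c\sqrt{H^3sAK}$. Theorem 3(a) thus covers all feasible guarantees, up to logarithmic factors. At the other extreme, very large $B$ imposes no constraint and gives the centralized rate for every $\gamma\ge1$.

**Remark 2** (On the scope of the lower bound). Lemma 5 still holds if agents may exchange arbitrary additional messages, because the deviating agents can send whatever the simulation prescribes. The lemma also applies without any deviating agent. The law $\mathbb P'$ describes a run in which everyone conforms, but agents beyond $\gamma$ hops face a different MDP. So the same cost is incurred if an agent's guarantee need only hold whenever its $\gamma$-neighborhood shares its environment.

## IV. Examples

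We compare bounds through their *network factor*, the coefficient of $\sqrt{H^3SAK}$, ignoring logarithms. The bound of [1] has factor $\sqrt{\bar\chi M}$ and an additional factor $H$. Let $\alpha_q$ be the largest size of a $q$-colorable set. Theorem 3 gives the optimal factor in three natural cases.

- **Adaptive guarantee.** Take $B_m(s)=2C_0L^3\sqrt{H^3sAK}$, so each agent matches the single-agent rate for the states it can reach. The optimal factor is $\sqrt M+\max_{q\le S/4}\alpha_q/\sqrt q$. To see this, put $q=\lfloor S/s\rfloor$ in one direction and $s=\lfloor S/q\rfloor$ in the other.
- **Worst-case guarantee.** Take $B=2C_0L^3\sqrt{H^3SAK}$. The optimal factor is $\sqrt M+\alpha$.
- **Worst-case guarantee with a common initial state.** The optimal factor is $\sqrt M+\psi$.

We have $\psi\le\alpha\le\bar\chi$ and $\alpha_q\le\min\{M,q\alpha\}$. So all three factors are $O(\sqrt{\alpha M})$, and hence $O(\sqrt{\bar\chi M})$. The table gives their orders for $S\ge4M$.

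| Network | $\sqrt{\bar\chi M}$ | Adaptive | Worst-case | Common start |
|---|---|---|---|---|
| Line, message life $\gamma$ | $M/\sqrt\gamma$ | $M/\sqrt\gamma$ | $\sqrt M+M/\gamma$ | $\sqrt M+M/\gamma$ |
| Star, $\gamma=1$ | $M$ | $M$ | $M$ | $\sqrt M$ |
| Clique with $\sqrt M$ pendant vertices, $\gamma=1$ | $M^{3/4}$ | $\sqrt M$ | $\sqrt M$ | $\sqrt M$ |

On the line, $\alpha$, $\psi$ and $\bar\chi$ are all of order $M/\gamma$, and $\alpha_{\gamma+1}=M$. On the star, $\alpha=M-1$ and $\psi=1$. In the last row, $\alpha$ and $\bar\chi$ are of order $\sqrt M$, while $\alpha_q\le\sqrt M+\min\{q,M\}$. This row shows that even the factor $\sqrt{\alpha M}$ can be polynomially too large.

### A. Choosing the message life

Under the worst-case guarantee, centralized regret is attainable up to logarithms exactly when $\alpha(G_\gamma)=\tilde O(\sqrt M)$. The balls of radius $\lfloor\gamma/2\rfloor$ around the members of an independent set of $G_\gamma$ are disjoint, and each contains at least $(\gamma+1)/2$ agents. Hence $\alpha(G_\gamma)\le2M/(\gamma+1)$, and $\gamma=\min\{d,\lceil\sqrt M\rceil\}$ suffices on every connected network.

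On the line, a message life of order $\sqrt M$ is also necessary, up to logarithms. Under the adaptive guarantee with $S\ge4M$, the line needs a message life of nearly its full diameter, again up to logarithms.

## V. Conclusion

We have determined how far group regret under $\gamma$-hop sample passing can be improved at each level of individual protection. The optimum is the sum of a learning cost, which the whole network shares, and a verification cost, which can be shared only within $\gamma$ hops. Depending on the guarantee and the initial states, the second cost is governed by dominating sets, independent sets or colorable sets of $G_\gamma$.

Our algorithm is model-based, unlike that of [1], and uses knowledge of the graph. Its additive term $\tilde O(MdH^3S^3A^2)$ means that the bounds match only for large $K$. Reducing this term and attaining the same trade-off with a model-free method remain open.
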